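# Stable and Competitive Video Caching for Backhaul Privacy in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge cache uses the backhaul only on a miss, so the network operator can learn about users' requests from the traffic volume even when all content identifiers are hidden. Padding can mask this leak cheaply if one request has little influence on the later misses. For a cache of $k$ contents, however, one request can change the misses of least-recently-used replacement by $k+1$, and those of the classical $O(\log k)$-competitive policies by an unbounded amount. Whether a competitive policy can beat $k+1$ for general $k$ was left open by Reineke and Salinger in 2015. This paper answers that question with an exponential improvement. We construct stable competitive caching (StaCC), an online policy with the order-optimal competitive ratio $O(\log k)$, for which changing one request changes the entire sequence of miss probabilities by only $O(\log^2 k)$ in $\ell_1$ norm. Both bounds hold for every request sequence, catalog size and horizon. As a consequence, the backhaul volume can be made differentially private with padding that is polylogarithmic in the cache size.

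**Index Terms**—Competitive analysis, differential privacy, paging, smoothness, video caching.

## I. Introduction

Caching videos at a base station (BS) removes repeated transfers from the backhaul, and it involves parties that do not trust each other. In the architecture of Pervej and Molisch [1], a content service provider (CSP) controls an edge server (ES) at the BS, while a competing internet service provider (ISP) carries the traffic. Temporary tags hide the content identifiers from the ISP, and federated learning keeps the request histories on the user equipment (UE).

Neither measure hides the *volume* on the backhaul. The ISP sees how much the ES fetches in every slot. Moreover, a cache has memory, so a single request can affect this volume long after it has been served.

A caching policy for this setting should therefore meet two requirements. Its *competitive ratio*, which compares its load with the offline optimum, should be small. Its *sensitivity*, which measures how far one request can move the load, should also be small, since the noise added for differential privacy is proportional to it [2].

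The first requirement is well understood. In [3], Sleator and Tarjan showed that least-recently-used (LRU) and first-in-first-out (FIFO) replacement attain the best deterministic ratio $k$. Fiat *et al.* gave the $O(\log k)$-competitive Mark algorithm and proved that no randomized ratio is below the harmonic number $H_k$ [4]. The Partition [5] and Equitable [6] algorithms attain $H_k$. On the privacy side, Sabzi *et al.* shaped network traffic with noise calibrated to a given sensitivity [7]. Demand-private coded caching (see, e.g., [8]) addresses a different threat, since it hides requests from other users.

The closest work is that of Reineke and Salinger [9], who studied how one edit of the request sequence changes the total number of misses. They proved that the change can reach $k+1$ for every deterministic competitive policy, and that it is unbounded for FIFO, Mark, Partition and Equitable. Their Smoothed-LRU is less sensitive but sacrifices competitiveness. They asked whether a randomized policy can beat the deterministic bound without that sacrifice. They showed that their LRU-Random does so for $k=2$ and left general $k$ open. To our knowledge, no $o(k)$-competitive policy was known to have finite sensitivity.

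This paper shows that the two requirements are compatible. Our policy, StaCC, is $O(\log k)$-competitive and has sensitivity $O(\log^2 k)$. The bound controls the sum of the absolute changes over all requests, so it is stronger than the bound on total misses sought in [9]. The main difficulty is to make the policy forget a perturbation, because the signal that tells it when to forget depends on the perturbed requests too. We first build such a signal from a system that mixes by itself but is too wasteful, and then use it to reset an efficient system that does not mix.

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $k$; $\Lambda$ | Cache size; $1+\ln(35k^2)$ |
| $p(t)$ | Step of the previous request for the content requested at step $t$ |
| $D(s,t)$ | Number of distinct contents requested in steps $s,\dots,t$ |
| $\mathcal L_t$ | The $k$ newest stamps after step $t$ |
| $\gamma_t$; $c_t$ | Coarse clock; fine clock |
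| $m_t$; $\beta_t$ | Scale estimate; reset probability |
| $x_q(t)$; $y_t$ | Cached fraction of stamp $q$; backhaul load of step $t$ |

## II. System Model

### A. Network Model

We consider one BS whose ES stores at most $k\ge2$ contents of unit size. Identifiers and payloads are hidden from the ISP, and our concern is the backhaul volume.

A caching policy is online. It fetches only the content that is currently requested, and it must hold that content at the end of the step. As in [9], it may evict contents even when it is not forced to. We use two versions:

- A *randomized* policy stores whole contents, and $y_t$ is its miss probability at step $t$.
- A *fractional* policy is deterministic and may store part of a video, and $y_t$ is the missing fraction that it fetches.

### B. Content Request Model

Requests are listed in steps $t=1,\dots,T$, for example one step per UE per slot. Each $\sigma_t$ is a content or the idle symbol $\bot$. The sequence $\sigma$ is arbitrary but independent of the policy's randomness, so the sporadic requests of [1] are a special case. We treat the $k$ initially cached contents as requested at steps $1-k,\dots,0$. An empty initial cache corresponds to $k$ dummy contents.

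The *predecessor* $p(t)$ of a request is the previous step with the same content, or $-\infty$ if there is none. The *stamp* of a content is the step of its latest request. Thus request $t$ replaces stamp $p(t)$ by stamp $t$. Let $\mathcal L_t$ be the set of the $k$ newest stamps after step $t$, and let

$$D(s,t)=|\{\text{requests } u\in[s,t] : p(u)<s\}|.$$

This is the number of distinct contents in $[s,t]$, and also the number of stamps $\ge s$ after step $t$. For a sequence $a$, we write $a[s,t]=\sum_{s\le u\le t}a_u$ and $a(s,t]=a[s+1,t]$.

### C. Competitiveness and Sensitivity: Preliminaries

Let $\mathrm{OPT}(\sigma)$ be the least number of misses of an offline policy with the same initial cache. Two sequences are *neighbors* if they differ at one step. The *sensitivity* of a policy is

$$\Delta=\sup_{\text{neighbors }\sigma,\sigma'}\ \sum_t|y_t(\sigma)-y_t(\sigma')|.$$

Our policy depends only on the predecessor map, so we can work with two simpler modifications. An *elementary change* at step $t_0$ turns $\sigma$ into $\sigma'$ in one of two ways.

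- **Cut:** a finite predecessor $g=p(t_0)$ is replaced by $-\infty$.
- **Insertion:** an idle step $g=t_0$ receives a request for a content that appears nowhere else.

All other predecessors are unchanged. From step $t_0$ on, $\sigma'$ has one additional stamp $g$, which is never requested. Using primes for the quantities of $\sigma'$, we have

$$D'(s,t)=D(s,t)+\mathbf 1\{s\le g,\ t\ge t_0\}.\tag{1}$$

We need two facts, in which changes may be applied in either direction.

**(F1)** *Neighbors are connected by at most eight elementary changes.* To make a request idle, cut its incoming and outgoing links, remove it, and join its predecessor to its successor. Do this in both sequences.

**(F2)** *At most $2\,\mathrm{OPT}(\sigma)$ elementary changes connect $\sigma$ to a sequence that uses only the $k$ initial contents.* Fix an optimal schedule, and replace each request by the initial content of the cache frame that serves it. The two predecessor maps agree at every hit. Cutting the links at the misses in both sequences makes the maps equal.

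Throughout, $\Lambda=1+\ln(35k^2)$, and $O(\cdot)$ hides absolute constants.

## III. Stable Competitive Caching: Algorithm and Guarantees

### A. Stable Competitive Caching Model

StaCC has three stages. The first two are simulations that move no data, and they produce clock increments $\gamma_t,c_t\in[0,1]$. At idle steps and at steps $t\le0$, both increments are zero and nothing is updated.

**Stage 1: the coarse clock.** Each stamp $q$ has a mass $z_q\in[0,1]$, and the $k$ initial stamps have mass one. A stamp is *wet* if its mass is positive.

To *drain* an amount from a set of stamps is to remove it continuously, at rates $f_i$ that sum to one and are recomputed whenever a stamp runs dry. Number the $n$ wet stamps of the set from the oldest. A *uniform* drain has $f_i=1/n$, and a *harmonic* drain has $f_i=1/(iH_n)$. On a request with $p=p(t)$, let

$$\gamma_t=\Big(1-\sum_{q\le p}z_q\Big)_+ .\tag{2}$$

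- If $\sum_{q\le p}z_q>1$, drain $1-z_p$ uniformly from the stamps older than $p$. Then set $z_p=0$ and $z_t=1$.
- Otherwise the step is an *overflow*. Set $z_q=0$ for all $q\le p$ and set $z_t=1$. Then drain $\gamma_t/2$ uniformly from all stamps, followed by $\gamma_t/2$ harmonically from all stamps.

The total mass remains $k$.

**Stage 2: the fine clock.** We simulate a random set $S$ of $k$ stamps, called *tokens*, starting from $\mathcal L_0$. On request $t$, remove the largest token that is at most $p(t)$. If there is none, record a *tick* and remove the largest token. Then insert $t$. Finally, *reset* $S$ to $\mathcal L_t$, independently with probability $\beta_t=\gamma_t/(\Lambda m_t)$, where

$$m_t=1+\min_{1-k\le r\le s\le t+1}\Big\{D(r,t)-\min\{k,D(r,s-1)\}+(k-D(s,t))_++\frac{\gamma[r,t]}{\Lambda}\Big\}.\tag{3}$$

The choice $r=s=t+1$ shows that $m_t\le k+1$, and clearly $m_t\geq1$. Let $c_t$ be the probability of a tick at step $t$. Since $S$ is determined by the time of the last reset, $c_t$ can be computed by averaging over that time.

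**Stage 3: the cache.** For $1\le s\le t$, define

$$h(s,t)=1+(k-D(s,t))_++c[s,t],$$

$$w(s,t)=\begin{cases}26\,c_s/k,& t=s,\\ 26\,c_s/h(s,t)^2,& t>s \text{ is a request with } p(t)<s,\\ 0,&\text{otherwise.}\end{cases}$$

After step $t$, the ES stores the following fraction of the content with stamp $q$:

$$x_q(t)=\Big(1-\sum_{\max\{q,0\}<s\le u\le t}w(s,u)\Big)_+ .\tag{4}$$

A requested content is stored in full, since $x_t(t)=1$, and its fraction does not increase until its next request. The load of request $t$ is $y_t=1-x_{p(t)}(t-1)$, where $x_{-\infty}=0$.

> **Algorithm 1: StaCC.** For each request $t$:
> 1. Compute $\gamma_t$ from (2) and update the masses.
> 2. Compute the tick probability $c_t$, and then $m_t$ and $\beta_t$ from (3).
> 3. Reduce the stored fractions of the other contents according to (4).
> 4. Fetch the missing fraction $y_t$ of the requested content.

Several ingredients have earlier sources. The harmonic rates follow LRU-Random [9]. The token rule is a variant of greedy interval scheduling [10]. Spreading evictions over the contents not requested since a given time is the principle behind Mark and Partition [4], [5]. The analysis of Stage 1 uses the link between order preservation and $\ell_1$ nonexpansion [11], together with Doeblin's minorization idea.

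### B. Guarantees of StaCC

**Theorem 1.** *For every $k\ge2$, StaCC is a feasible fractional policy that uses $\mathrm{poly}(k,t)$ arithmetic operations at step $t$. For every sequence $\sigma$ and every neighbor $\sigma'$,*

$$\sum_t y_t(\sigma)\le O(\log k)\cdot\mathrm{OPT}(\sigma),\qquad \sum_t|y_t(\sigma)-y_t(\sigma')|\le O(\log^2k).$$

*Moreover, there is a randomized policy storing whole contents whose miss probability at every step is exactly $y_t$.*

The proof rests on four lemmas. In them, primes refer to one elementary change at $t_0$.

**Lemma 1 (coarse clock).**

*(a) $\gamma[s,t]\ge D(s,t)-k$. If $\gamma_t>0$ and $p(t)$ is finite, then $D(p(t),t-1)\ge k+1$.*

*(b) $\|\gamma-\gamma'\|_1=O(\Lambda)$.*

*(c) $\gamma[1,T]=O(\Lambda)\cdot\mathrm{OPT}$.*

*Proof.* (a) The mass on stamps $\ge s$ is at most $k$. A request $u\ge s$ with $p(u)<s$ raises it by at least $1-\gamma_u$, and no other request lowers it. This gives the inequality. If $\gamma_t>0$, the stamps newer than $p(t)$ carry mass above $k-1$, so there are at least $k$ of them.

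Part (c) follows from (b) and (F2), because $\gamma=0$ on sequences of initial contents by (a). We prove (b) in five steps.

*Step 1: Interpolation.* After step $t_0$, the two mass vectors satisfy $\|z-z'\|_1\le4$, where $z_g=0$. Both runs then receive the same requests. For $\lambda\in[0,1]$, run Stage 1 from $(1-\lambda)z+\lambda z'$. Every such run satisfies

$$z_q\le z_{\bar q}\quad\text{for all stamps } q<\bar q \text{ with } \bar q\ne g,\tag{5}$$

because new stamps have mass one and older wet stamps are drained at least as fast as newer ones. Break ties by removing dry stamps one at a time, oldest first. Then a stamp that runs dry is either $g$ or the oldest wet stamp.

The number $n$ of wet stamps can grow only if $p(t)$ is not wet, and in that case $\gamma_t=1$ by (5). The oldest wet stamp has mass at most $k/(n-1)$. It either runs dry or loses at least $1/(2H_{n+1})$ in the harmonic drain. Since $H_{n+1}\le2\sqrt{n+1}$, it runs dry whenever $n\ge17k^2$. Hence the two original runs have at most $17k^2$ wet stamps between steps, and every interpolated run has at most $35k^2$ at all times. In particular, $H_n\le\Lambda$.

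Each drain is continuous in the masses and in the amount drained, because a stamp of mass $\zeta$ affects the rates only while an amount at most $nH_n\zeta$ is drained. Fix the pattern of a run, meaning which steps overflow and which stamps run dry in each drain, in order. All quantities are then affine in $\lambda$. So $[0,1]$ splits into finitely many intervals of constant pattern, and it suffices to show that $\sum_{t>t_0}|d\gamma_t/d\lambda|=O(\Lambda)$ inside each interval.

*Step 2: The derivative evolves as a Markov chain.* During a drain, let $R$ be the amount still to be removed, and put $v_i=z_i-Rf_i$. The vector $v$ is constant while the rates are constant, and it equals $z$ at the end. When stamp $j$ runs dry, we have $R=-v_j/f_j$. If $\tilde f$ denotes the new rates, then $v_i$ changes to

$$v_i+v_j(\tilde f_i-f_i)/f_j .$$

The coefficients $(\tilde f_i-f_i)/f_j$ are nonnegative and sum to one over the remaining stamps. Thus $dz/d\lambda$ is transported like a signed law of a *tracer* with three kinds of moves.

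- (M1) Without overflow, a tracer at $p(t)$ moves to a uniformly random older wet stamp.
- (M2) In an overflow, a tracer at any $q\le p(t)$ *wraps*. It tosses a fair coin and re-enters at the start of the uniform drain (heads) or the harmonic drain (tails), with that drain's rates as its law.
- (M3) A tracer at a stamp $j$ that runs dry moves to $i$ with probability $(\tilde f_i-f_i)/f_j$.

By (2), $-d\gamma_t/d\lambda$ is the signed mass that wraps at step $t$. The signed law always has total mass zero and norm at most $4$.

Set aside the step at which $g$ ceases to be wet, if there is one. It contributes at most $4$. In each of the at most two remaining periods, only the oldest wet stamp can run dry. At the start of a period, the signed law is a combination of differences of two point masses, with total weight at most $2$. It therefore suffices to prove that, within a period,

$$\sum_t|u_a(t)-u_b(t)|=O(\Lambda),\tag{6}$$

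where $u_a(t)$ is the probability that a tracer started at stamp $a$ wraps at step $t$.

*Step 3: Monotone laws.* Call a nonnegative measure on the wet stamps *monotone* if it is nonincreasing from the oldest to the newest. Every move has a monotone target law. The only case needing calculation is (M3) in a harmonic drain, where the $i$-th remaining stamp receives probability

$$\frac1{i(i+1)}+\frac{H_n/H_{n-1}-1}{i}.$$

Deleting stamps, or appending a newest stamp of measure zero, also preserves monotonicity. Hence the law of a tracer, restricted to paths that have moved, is monotone after every move. The operator that advances a measure by one step and discards the wrapped mass preserves monotonicity as well.

Let $\nu_t$ be the law, at the end of step $t$, of a tracer that wraps at $t$. It is monotone. Move (M3) maps the law $f$ to $\tilde f$, so a tracer that tossed tails ends with the harmonic law. Thus the $i$-th oldest wet stamp satisfies

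$$\nu_t(i)\ge\frac1{2i\Lambda}.\tag{7}$$

*Step 4: Before both tracers have moved.* A tracer first moves at the deterministic step when its starting stamp ceases to be wet. Let $a$ be the starting stamp for which this step, $\tau$, is later. Then $u_a(t)=0$ for $t<\tau$. Consider the tracer started at $b\neq a$ during these steps. Call a move a *descent* if it is an (M1) move from a stamp newer than $a$ or a re-entry after heads, and it lands at or below $a$.

Let $\rho$ be the probability that this tracer is at $a$. It is nondecreasing before $\tau$. Suppose that a move of one of these two types raises it by $\Delta\rho$ when $a$ is the $i$-th oldest wet stamp. The move is uniform, so a descent occurs with probability $i\,\Delta\rho$. By monotonicity, $i\le\min\{35k^2,1/\rho\}$ for the new value of $\rho$. The expected number of descents is therefore at most

$$\int_0^1\min\{35k^2,1/\rho\}\,d\rho=\Lambda.$$

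Before $\tau$, a tracer can wrap only from a stamp older than $a$, and it can leave a stamp newer than $a$ only by (M1). So a descent occurs between every wrap with heads and the next wrap. It follows that $\frac12\sum_{t<\tau}u_b(t)\le\Lambda+1$. Step $\tau$ contributes at most $1$ to (6). If the period ends earlier, we are done.

*Step 5: Cancellation.* Let $\mathcal K$ be the convex cone of measures $\mu$ with $\bar\mu/2\le\mu\le\bar\mu$ for some monotone $\bar\mu$. By (7), every $\mu\in\mathcal K$ satisfies, at the end of an overflow step $t$,

$$\mu(i)\le2|\mu|/i\le4\Lambda|\mu|\,\nu_t(i).\tag{8}$$

After step $\tau$, the difference of the two tracer laws is $\mu^+-\mu^-$ with $\mu^\pm\in\mathcal K$ of equal mass $1$. We maintain such a representation while reducing the common mass.

At a later step $t$, let $o^\pm$ be the masses that wrap, and let $\tilde\mu^\pm\in\mathcal K$ be the advanced measures without them. By symmetry, assume $o=o^+-o^-\ge0$. Then $o=|u_a(t)-u_b(t)|$, and the new difference is $\tilde\mu^++o\nu_t-\tilde\mu^-$. If $o=0$, keep $\tilde\mu^\pm$. Otherwise $|\tilde\mu^-|\ge o>0$, and we put

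$$\xi=\frac{o}{8\Lambda|\tilde\mu^-|}\,\tilde\mu^- .$$

By (8), $\xi\le o\nu_t/2$. Hence $\tilde\mu^++(o\nu_t-\xi)$ and $\tilde\mu^--\xi$ both lie in $\mathcal K$, and they represent the new difference. Their common mass has fallen by at least $o/(8\Lambda)$. The steps after $\tau$ thus contribute at most $8\Lambda$, which proves (6). ∎

**Lemma 2 (fine clock).** *We have $c[1,T]=O(\mathrm{OPT})$, $\|c-c'\|_1=O(\Lambda)$, and*

$$c(s,t]\ge D(s,t)-k\quad\text{for all } s\le t.\tag{9}$$

*Proof.* *Step 1: Stamps without tokens.* Tokens always sit on current stamps. Let $\eta(s,t)$ be the number of stamps $\ge s$ without a token after step $t$. It is zero at step $\max\{s,0\}$. Afterwards, a tick increases it by at most one, and nothing else increases it. Since $\eta(s,t)\ge D(s,t)-k$, taking expectations gives (9).

Now let $r\le s$. If some tick in $(s,t]$ has predecessor $\ge r$, then all tokens are $\ge r$ from that step on, so $\eta(s,t)\le D(r,t)-k$. Otherwise every tick in $(s,t]$ increases $D(r,\cdot)$, so $\eta(s,t)\le D(r,t)-D(r,s-1)$. Also, $\mathcal L_t$ has $(k-D(s,t))_+$ stamps below $s$. Comparing with (3), we obtain, just before the possible reset at step $t$,

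$$|\mathcal L_t\setminus S|\le m_t.\tag{10}$$

*Step 2: One differing token.* Apply the same requests, without resets, to two arbitrary $k$-sets of past steps, $S_0\cup\{a\}$ and $S_0\cup\{b\}$ with $a<b$. Call $a$ and $b$ the lower and upper *extra* tokens. The token rule leaves two cases.

- Both sets tick, or neither does. Then the sets merge, or the extra tokens stay, or one extra token is replaced by the largest common token below it. Unless the sets merge, the same set still holds the upper extra token.
- The sets *disagree*, meaning that exactly one ticks. This requires $a\le p(t)<\min(S_0\cup\{b\})$, so the holder of $b$ ticks. Then the sets merge, or $b$ becomes the lower extra token and the other set has the upper extra token $\max S_0$.

Thus the sets always differ in at most one token, and disagreements alternate in sign. Their total tick counts differ by at most one.

Without resets, an elementary change therefore alters the tick count by at most $2$. Sequences of initial contents have no ticks, so (F2) bounds the count by $4\,\mathrm{OPT}$. Now insert the resets in chronological order. By (10), a reset at $t$ adds at most $m_t$ ticks. Lemma 1(c) then gives

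$$c[1,T]\le4\,\mathrm{OPT}+\sum_t\beta_tm_t=4\,\mathrm{OPT}+\gamma[1,T]/\Lambda=O(\mathrm{OPT}).$$

*Step 3: Blocks.* Partition the steps from $1-k$ on into blocks, ending each block as soon as it contains $k+1$ distinct contents of $\sigma$. The last block may be incomplete. We claim that the two sets of Step 2, if started after $t_0$, disagree at most four times in one block.

Let $t_1$ be the first disagreement in the block. Follow the resulting upper extra token $e$ through its replacements. No common token ever lies in $(e,t_1)$. After the second disagreement, $e$ is the lower extra token. At the third one, say at $t_3$, no common token is below $e$, so all $k-1$ common tokens are $\ge t_1$. Tokens created since $t_1$ sit on current stamps, so $D(t_1,t_3-1)\ge k-1$.

A tick at a step $t>t_1$ of the block has $p(t)<t_1$, since otherwise $p(t)$ and the $k$ tokens above it would give $D(t_1,t-1)\ge k+1$. So each disagreement from $t_3$ on increases $D(t_1,\cdot)$, which is at most $k+1$ in the block. This proves the claim. By exchanging one token at a time, sets that differ in $d$ tokens disagree at most $4d$ times in a block, and their distance never grows.

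*Step 4: The reset rate.* We prove two bounds for $\sigma$:

$$\sum_{t\in\text{block } i}\beta_t=O(\Lambda),\qquad \prod_{t\text{ between blocks } i\text{ and } j}(1-\beta_t)=O\big(e^{-(j-i)/(18\Lambda)}\big)\quad(i<j).\tag{11}$$

Let a block start at $b$. By Lemma 1(a), $\gamma_t>0$ in the block only when $D(b,\cdot)$ increases. Hence a complete block has $\gamma$-mass between $1$ and $k+1$.

Fix an integer $\ell\ge1$, and consider the steps of the block with $m_t\le\ell$. Those with $D(b,t)>k-\ell$ have total $\gamma$-mass at most $\ell+1$. At the last of the others, a minimizer in (3) has $D(s,t)>k-\ell$. So $r\le s<b$, and $\gamma[b,t]\le\Lambda\ell$. The steps with $\ell/2<m_t\le\ell$ thus contribute $O(1)$ to $\sum\beta_t$. Summing over powers of two gives the first bound.

For the second bound, group the complete blocks into consecutive pairs, with $\gamma$-masses $G_n\in[1,2k+2]$. For $t$ in pair $n$, choose $r$ and $s$ in (3) as the starts of the two blocks of pair $n-1$. Lemma 1(a) gives $m_t\le3\gamma[r,t]$. Since $\gamma_t\le1\le\gamma[r,t-1]$,

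$$\beta_t\ge\frac1{6\Lambda}\ln\frac{\gamma[r,t]}{\gamma[r,t-1]}.$$

Summing over the pair gives

$$\sum_{t\in\text{pair }n}\beta_t\ge\frac1{6\Lambda}\ln\Big(1+\frac{G_n}{G_{n-1}}\Big)\ge\frac1{6\Lambda}\Big(\ln2+\frac12\ln\frac{G_n}{G_{n-1}}\Big).$$

The last term telescopes over consecutive pairs, with a total loss of $O(1)$. There are $(j-i)/2-O(1)$ pairs between blocks $i$ and $j$, and $(\ln2)/12>1/18$. This proves (11).

*Step 5: Coupling.* In (3), we may increase $s$ until $D(s,t)\le k$, and then $r$ until $D(r,s-1)\le k$, without increasing the objective. Neither window then contains a complete block. So, for $t$ in block $i$, both sequences have a minimizer whose window $[r,t]$ lies in the union $I_i$ of blocks $i-2$, $i-1$ and $i$. By (1),

$$|m_t-m'_t|\le\theta_i:=3\cdot\mathbf 1\{t_0\in I_i\}+\frac1\Lambda\sum_{u\in I_i}|\gamma_u-\gamma'_u|.$$

Lemma 1(b) gives $\sum_i\theta_i=O(1)$. In particular $m_t=O(m'_t)$, and

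$$|\beta_t-\beta'_t|\,m'_t\le|\gamma_t-\gamma'_t|/\Lambda+\beta_t\theta_i.\tag{12}$$

Moreover, $|\mathcal L_t\setminus\mathcal L'_t|\le\min\{1,\theta_i\}$. Indeed, these sets differ only if $t\ge t_0$ and $g\in\mathcal L'_t$, which forces $t_0\in I_i$.

Drive the resets of both runs by the same uniform random numbers, and let $d_t=|S\setminus S'|$ after step $t$. The runs agree before $t_0$, and they differ in at most one token just before the possible reset at $t_0$.

If the first run resets, the new distance is at most $\theta_i$, plus $m'_t$ if the second does not. If only the second resets, the distance grows by at most $m'_t$. Both statements follow from (10). With (12), we get

$$\mathbb E d_t\le(1-\beta_t)\,\mathbb Ed_{t-1}+2\beta_t\theta_i+|\gamma_t-\gamma'_t|/\Lambda$$

for $t\ge t_0$, where $d_{t_0-1}$ is read as $1$. Since $\sum_t\beta_t\prod_{u>t}(1-\beta_u)\le1$, block $i$ contributes at most $3\theta_i$ to the expected distance at its end. By (11), this contribution and the initial one decay geometrically. Hence the expected distances at the ends of all blocks sum to $O(\Lambda)$.

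Finally, split time after $t_0$ at the end of every block and after every reset in either run. By Step 3, each piece contains at most four times its starting distance in disagreements. By (10) and (12),

$$\mathbb E\big[d_t\,\mathbf 1\{\text{some run resets at }t\}\big]\le\beta_t\theta_i+|\beta_t-\beta'_t|\,(1+\max\{m_t,m'_t\})=O\big(\beta_t\theta_i+|\gamma_t-\gamma'_t|/\Lambda\big).$$

These terms sum to $O(\Lambda)$ by (11). So the expected number of disagreements is $O(\Lambda)$, and it bounds $\|c-c'\|_1$. ∎

For Stage 3, call a stamp $q$ *live* at $t$ if $x_q(t)>0$. Call a clock with values in $[0,1]$ *admissible* for a sequence if it satisfies (9).

**Lemma 3 (from clock to load).** *For any admissible clock $c$, the following hold.*

*(a) If $q$ is live at $t$ and $\max\{q,0\}<s\le t$, then $c(q,s]<h(s,t)/25$.*

*(b) The total evicted amount is $O(\Lambda)\,c[1,T]$.*

*(c) If $c'$ is admissible for $\sigma'$, then $\|y-y'\|_1=O(\Lambda)(1+\|c-c'\|_1)$.*

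*Proof.* (a) Write $h=h(s,t)$ and $D=D(s,t)$. The function $D(s,\cdot)$ increases at least $D-1$ times in $(s,t]$. Number these steps $u$ backwards by $j=0,1,\dots$, so that $h(s,u)\le h+j$. Since $h+D-1\ge k$,

$$\sum_{u=s}^tw(s,u)\ge26c_s\Big(\frac1k+\sum_{j=0}^{D-2}\frac1{(h+j)^2}\Big)\ge\frac{26c_s}{h}.$$

Let $m=c(q,s]$. Every positive step $\bar s\in(q,s]$ has $h(\bar s,t)\le h+m$. Applying the display to each $\bar s$ shows that liveness of $q$ requires $26m/(h+m)<1$. This is (a).

(b) Taking $s=t$ in (a) shows that a live $q$ has $c(q,t]\le k$, and so $D(q,t)\le2k$ by (9). If the oldest live stamp $q$ is below $s$, then the number of live stamps below $s$ is at most

$$D(q,t)-D(s,t)\le k+c(q,t]-D(s,t)\le2h(s,t).$$

Let $n(s,t)$ count the stamps below $s$ that are live at $t-1$. Then $n(s,s)\le2k$. For $t>s$, we have

$$n(s,t)\le4h(s,t),\qquad n(s,t)>0\ \Rightarrow\ c[s,t]\le k+1\ \text{ and }\ D(s,t)\le2k+1.\tag{13}$$

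Also, (9) gives $h(s,t)\ge1+|k-D(s,t)|$. Let $\sum^*_t$ range over the requests $t>s$ with $p(t)<s$. Each of them gives a different value of $D(s,t)$. Therefore, for every $u\geq s$,

$$\sum^*_{t:\,D(s,t)\le2k+2}\frac1{h(s,t)}=O(\Lambda),\qquad \sum^*_{t\ge u}\frac1{h(s,t)^2}=O\Big(\frac1{1+c[s,u]}\Big),\tag{14}$$

where the second bound also uses $h(s,t)\ge1+c[s,u]$. The evicted amount is at most $\sum_{s\le t}w(s,t)n(s,t)$, so (13) and (14) give (b).

(c) Raise $c$ to $\max\{c,c'\}$ one coordinate at a time, replace $\sigma$ by $\sigma'$, and then lower the clock to $c'$. Every intermediate clock is admissible for its sequence. Consider two consecutive instances, and mark the second by hats. Their values of $h$ differ by at most $1$, and so are within a factor of $2$.

A request with the same predecessor $q$ in both instances has the same load unless $q$ is live in one of them. In that case $q$ was live there at all earlier steps since its creation. Each stamp is requested at most once. Hence, apart from at most $1$ at step $t_0$ when the sequence changes, the $\ell_1$ change in load is at most

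$$\sum_{s\le t}|w(s,t)-\hat w(s,t)|\,\big(n(s,t)+\hat n(s,t)\big).\tag{15}$$

Suppose that $c_u$ changes by $\zeta\le1$, and write $c$ for the smaller clock. Terms with $s>u$ vanish. Terms with $s=u$ total $O(\zeta\Lambda)$ by (13) and (14). For $s<u$, only steps $t\ge u$ matter, and $|w-\hat w|=O(\zeta c_s/h^3)$. By (13) and (14), these terms total

$$O(\zeta)\sum_{s\le u:\ c[s,u]\le k+1}\frac{c_s}{1+c[s,u]}=O(\zeta\Lambda).\tag{16}$$

When the sequence changes, only terms with $s\le g$, $t\ge t_0$ and $t>s$ are affected. Those with $t>t_0$ are bounded as in (16), with $u=t_0$ and $\zeta=1$. Each term with $t=t_0$ is $O(c_s/h(s,t_0))=O(c_s/(1+c[s,t_0]))$, so (16) bounds their sum too. Adding up all the changes proves (c). ∎

**Lemma 4 (capacity and exact rounding).** *There is a randomized online policy that holds at most $k$ contents, fetches only requested contents, and holds stamp $q$ after step $t$ with probability exactly $x_q(t)$. In particular, $\sum_qx_q(t)\le k$.*

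*Proof.* Draw $U$ uniformly from $[0,1)$. At step $s$, create

$$N_s=\lfloor2c[1,s]+U\rfloor-\lfloor2c[1,s-1]+U\rfloor$$

*evictors*, so that $\mathbb EN_s=2c_s$. Each evictor draws an independent uniformly random ranking of the steps before $s$.

Call $s$ *active* at $t\ge s$ if $k-D(s,t)\ge4(1+c[s,t])$. If $s$ is active, so is every later step up to $t$. A step that is inactive never becomes active again.

At step $t$, the evictors of the active steps act in order of creation. An evictor of step $s$ *picks* its highest-ranked stamp not yet picked at this step from the pool $\{q\in\mathcal L_t:q<s\}$. These pools are nested and have sizes $k-D(s,t)$.

If $s_0$ is the oldest active step, the number of acting evictors is at most $2c[s_0,t]+1$, which is less than half of every pool. Given $U$, each evictor therefore has a deterministic number $o$ of options, with

$$o>\tfrac12(k-D(s,t))\ge\tfrac25h(s,t).$$

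A stamp $q\in\mathcal L_t$ remains unpicked with conditional probability $\prod(1-1/o)$, where the product is over the acting evictors with $s>q$.

*New picks are rare.* Picking preserves inclusion. That is, if $A\subseteq B$ and the same evictor removes its favorite from each set, the remainders are still nested.

Consider an intermediate experiment that uses the pools of step $t-1$, but only the evictors created before $t$ that are still active at $t$. Since $\mathcal L_t\setminus\{t\}\subseteq\mathcal L_{t-1}$, its unpicked set contains both the unpicked set of step $t-1$ and that of step $t$, apart from stamp $t$. In passing from this experiment to step $t$, an evictor of step $s<t$ goes from $o+1$ to $o$ options if $p(t)<s$. Otherwise its number of options is unchanged.

Subtracting the two product formulas and averaging over $U$, we find for every $q\in\mathcal L_t\setminus\{t\}$ that

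$$\Pr[q\text{ is picked at }t\text{ but not at }t-1]\le\sum_{\max\{q,p(t),0\}<s<t}\frac{25c_s}{2h(s,t)^2}+\frac{4c_t}{k-1}\le\sum_{\max\{q,0\}<s\le t}w(s,t).\tag{17}$$

Stamps outside $\mathcal L_t$ are not picked at $t$.

*The policy.* At step $t$, first evict all picked stamps. By induction and (17), every other stamp $q\neq p(t)$ is then cached with probability at least $x_q(t)$. Next, evict each such $q$ using a fresh coin whose bias makes this probability exactly $x_q(t)$. The bias depends only on the requests so far. Finally, fetch the requested content if it is missing.

*Capacity.* Only live, unpicked stamps are cached. Let $q$ be the oldest live stamp, and put $e=D(q,t)-k$. If $e\le0$, there is nothing to prove. Otherwise $c(q,t]\ge e\geq1$ by (9). Let $s$ be the latest step with $c[s,t]\ge e/2$. Then $s>q$, $c(q,s]>e/2$, and $1+c[s,t]<5e/2$.

Lemma 3(a) gives $h(s,t)>25e/2$, so $k-D(s,t)>10e$ and $s$ is active. At least $\lfloor2c[s,t]\rfloor\ge e$ evictors therefore act. They pick $e$ distinct stamps among the $k+e$ stamps that are $\ge q$, which leaves at most $k$. ∎

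*Proof of Theorem 1.* Lemma 4 gives feasibility and the randomized policy. The cache starts full, so the total fetched amount is at most the total evicted amount. By Lemmas 2 and 3(b), this is $O(\Lambda)\,\mathrm{OPT}$. By Lemmas 2 and 3(c), an elementary change moves $y$ by $O(\Lambda^2)$ in $\ell_1$ norm, and (F1) extends this to neighbors. The operation count follows from the definitions in Section III-A. ∎

**Remark 1.** One logarithm in the sensitivity is the number of ticks that a change affects before it is forgotten. The other is the load caused by one tick. The proof also covers cuts, which rename all future requests for a content. For such changes, one logarithm is necessary. Suppose that a policy has bounded load on sequences of initial contents, and that an elementary change alters its total load by at most $\Delta_0$. Then it is $2\Delta_0$-competitive by (F2), so $\Delta_0\ge H_k/2$ by [4].

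**Corollary 1.** *There is an $O(\log k)$-competitive randomized paging algorithm whose expected numbers of faults on any two sequences at edit distance $d$ differ by $O(d\log^2k)$. In the terminology of [9], it is $(1,O(d\log^2k))$-smooth.*

*Proof.* StaCC ignores idle steps, so an insertion or deletion is a substitution involving $\bot$. Apply Theorem 1 once per edit. ∎

## IV. StaCC: Private Backhaul Problem Formulation and Solutions

Group the steps into $J$ slots with fixed public boundaries. The ES runs the fractional policy, whose load in slot $j$ is $Y_j$, the sum of $y_t$ over that slot. The ISP observes a volume $V_j$, which may include dummy data. We seek a small total volume subject to $(\epsilon,\delta)$-differential privacy, that is,

$$\Pr[V(\sigma)\in\mathcal A]\le e^\epsilon\Pr[V(\sigma')\in\mathcal A]+\delta\tag{18}$$

for all neighbors and all measurable sets $\mathcal A$ of complete traces. Theorem 1 lets us apply two standard mechanisms: truncated Laplace noise [12] and dyadic counting [13], [14].

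**Theorem 2.** *Let $0<\epsilon\le1$ and $0<\delta,\alpha\le1/2$.*

*(a) There is an online scheme that satisfies (18), completes every fetch in its own slot, and always has*

$$\sum_jV_j\le O(\log k)\,\mathrm{OPT}+J\cdot O\big(\epsilon^{-1}\log^2k\,\log(1/\delta)\big).$$

*(b) If fetches may be queued, there is an online scheme that satisfies (18) with $\delta=0$ and has the following property. With probability at least $1-\alpha$, the queued volume never exceeds $2E$ and*

$$\sum_jV_j\le O(\log k)\,\mathrm{OPT}+E,\qquad E=O\big(\epsilon^{-1}\log^2k\,\log^3(J/\alpha)\big).$$

*Proof.* By Theorem 1, neighbors satisfy $\|Y-Y'\|_1\le\Delta$ for a known $\Delta=O(\log^2k)$.

(a) Put $b=\Delta/\epsilon$ and $a=\Delta+b\ln(1/\delta)$. Send $V_j=Y_j+Z_j$, where the $Z_j$ are independent with density proportional to $e^{-|z-a|/b}$ on $[0,2a]$. The normalizing factor is at most $1/b$. On their common support, the two trace densities have ratio at most $e^{\Delta/b}=e^\epsilon$. The probability of falling outside the other support is at most

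$$\sum_j|Y_j-Y'_j|\,b^{-1}e^{-(a-\Delta)/b}\le\epsilon\delta\le\delta.$$

Each slot adds at most $2a$ of padding.

(b) Each slot lies in $L=1+\lceil\log_2J\rceil$ of fewer than $4J$ dyadic intervals. Add independent Laplace noise of scale $L\Delta/\epsilon$ to the load of each interval. The resulting vector is $(\epsilon,0)$-private [2].

Each prefix is a disjoint union of at most $L$ intervals. So, with probability at least $1-\alpha$, all prefix loads are estimated within $E=L^2\Delta\ln(4J/\alpha)/\epsilon$. Let the cumulative transmitted volume be the running maximum of zero and these estimates, and send dummy data when the queue is empty. This volume stays within $E$ of the cumulative load. The queued volume equals the largest excess of load over transmitted volume in an interval ending at the current slot, which is at most $2E$. ∎

## V. Performance Comparisons and Discussions

Table II compares worst-case guarantees. The sensitivity entries for the earlier policies are from [9].

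**Table II: Comparison of caching policies**

| Policy | Competitive ratio | Change in total misses per edit |
|---|---|---|
| LRU, Random | $k$ | $k+1$ |
| FIFO | $k$ | Unbounded |
| Mark | $2H_k-1$ | Unbounded |
| Partition, Equitable | $H_k$ | Unbounded |
| **StaCC** | $O(\log k)$ | $O(\log^2k)$, also in $\ell_1$ norm |

If the mechanism of Theorem 2(a) were calibrated to LRU, its mean padding per slot would exceed the size of the whole cache. For FIFO, Mark, Partition and Equitable, there is no horizon-independent sensitivity to which it could be calibrated.

The results have several limits.

- We do not know whether $\log^2k$ is optimal. The lower bounds of order $\log k$ for single edits in [9] concern policies that evict only when forced or that have ratio exactly $H_k$, and we claim neither property for StaCC.
- The constants are not optimized, and we make no empirical claim.
- The polynomial operation count applies to the fractional policy. We do not claim it for the exact coin biases in Lemma 4.
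- Theorem 2 protects individual requests in the backhaul trace. It does not hide which UEs are active on the radio link.

## VI. Conclusion

We showed that an online cache can attain the optimal order of competitive ratio while each request has only a polylogarithmic influence on all of its misses. This answers the smoothness question of Reineke and Salinger for all sufficiently large caches, reducing the best known bound from $k+1$ to $O(\log^2k)$. It also allows a content provider to mask individual requests in the backhaul volume with padding that is polylogarithmic in the cache size. Determining the optimal sensitivity and treating contents of unequal size remain open.
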